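# OPTIMAL SEARCH TREES OF RESTRICTED HEIGHT: QUADRATIC SPACE AND CONDITIONALLY OPTIMAL TIME EXPONENTS

Claude

*Autonomous unpublished manuscript*

*Algorithms, binary search trees, dynamic programming, conditional lower bounds*

Wessner [14] and, independently, Itai [6] showed that a binary search tree of least cost among those with $n$ keys and height at most $L$ can be found in time $O(Ln^2)$. Their algorithms extend that of Knuth [8] and keep $L$ tables of quadratic size. Becker [3] obtained time $O(n^2)$ for $L\le \lg n+O(1)$, and Larmore and Przytycka [11] obtained $O(nL\log n)$ when only external nodes carry weight. For general weights and general $L$, we know of no improvement on $O(Ln^2)$ and of no lower bound that explains it.

This paper gives an algorithm and conditional lower bounds with the same exponents. The algorithm (Theorem 1) takes time

$$O(n2^{L/2})\quad\text{if } L\le 2\lg n,\qquad O\big((L-2\lg n+1)\,n^2\big)\quad\text{otherwise},$$

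and never needs more than $O(n^2)$ space. Our main result (Theorem 2) assumes that there is no $\eta>0$ for which satisfiability of fan-in-two circuits with $N$ inputs and depth $\eta N$ can be decided in time $O(2^{(1-\eta)N})$. Under this assumption, for rational $\alpha,\gamma$ and every $\varepsilon>0$:

- if $1\le\alpha\le2$, height bounds $L\le\alpha\lg n+2$ cannot be handled in time $O(n^{1+\alpha/2-\varepsilon})$;
- if $0<\gamma\le1$, height bounds $L\le n^\gamma$ cannot be handled in time $O(n^{2+\gamma-\varepsilon})$.

As in [14], the upper bounds count an addition, subtraction or comparison of weights as one step. The first lower bound uses weights of $O(\log n)$ bits, so it matches the algorithm on an ordinary word RAM. The second uses weights of $O(L)$ bits. It holds on a word RAM too, but it matches the algorithm only on a machine that charges one step for the three operations on long integers. The assumption must then be made for that machine.

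The assumption is a weaker form of the circuit hypotheses of Abboud, Hansen, Vassilevska Williams and Williams [1]. We start from circuits rather than $k$-SAT because the exponential time hypothesis has recently been reported false [13]. That work concerns clauses of bounded width, and we know of no algorithm that contradicts our assumption.

The algorithm builds on known ideas. Tabulating small subtrees and treating the top levels by matrix searching is the method of Larmore [9] and of Karpinski, Larmore and Rytter [7]. The report version of [7] also announces algorithms for very small height limits. We have not seen those bounds, and we claim no priority for our running time in that range. The saving of space adapts the technique of Hirschberg [4], which has a counterpart for length-limited codes in [10].

We are given nonnegative weights $p_1,\dots,p_n$ for the *keys* (internal nodes) and $q_0,\dots,q_n$ for the *gaps* (external nodes). Key $k$ lies between gaps $k-1$ and $k$. The root has level zero, and a tree has cost

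$$\sum_{k=1}^n p_k\,(\operatorname{level}(\text{key }k)+1)+\sum_{i=0}^n q_i\operatorname{level}(\text{gap }i).$$

Its height is the greatest level of a gap. We write $\lg$ for $\log_2$ and assume $\lg(n+1)\le L\le n$.

For the algorithm we let gap $i$ carry an integer *reserve* $r_i\ge0$, which is zero in the original problem. A tree *fits* $v$ if $\operatorname{level}(\text{gap }i)+r_i\le v$ for each of its gaps. Let $c(i,j,v)$ be the least cost of a tree on gaps $i,\dots,j$ that fits $v$. It is $\infty$ if there is no such tree or if $j<i$. Let $w(i,j)$ be the total weight of these gaps and the keys between them. Then $c(i,i,v)=0$ when $r_i\le v$, and for $i<j$ and $v\ge1$,

$$c(i,j,v)=w(i,j)+\min_{i<k\le j}\big(c(i,k-1,v-1)+c(k,j,v-1)\big).\tag{1}$$

A finite entry has $j-i<2^v$. Deleting gaps increases no level, so all subintervals of an interval with a finite entry have finite entries.

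The first lemma extends the lemma of [14] to reserves, by the argument of Yao [15].

**Lemma 1.** *If $i\le i'\le j\le j'$, then $c(i,j,v)+c(i',j',v)\le c(i,j',v)+c(i',j,v)$.*

**Proof.** Use induction on $v$. We may assume that $i<i'$, $j<j'$ and the right side is finite, so $v\ge1$. Write $c'$ for $c(\cdot,\cdot,v-1)$, and let $k$ be an optimal root for $(i,j')$.

*Case 1: $i'<j$.* Let $k'$ be an optimal root for $(i',j)$. By symmetry assume $k\le k'$. Use root $k$ for $(i,j)$ and root $k'$ for $(i',j')$. The $w$ terms on the two sides are equal, and what remains is the induction hypothesis $c'(k,j)+c'(k',j')\le c'(k,j')+c'(k',j)$.

*Case 2: $i'=j$.* By symmetry assume $k\le j$. Since $c'(k,j')$ is finite, $c'(j,j)=0$. Hence

$$\begin{aligned}c(i,j,v)+c(j,j',v)&\le w(i,j)+c'(i,k-1)+c'(k,j)+c'(j,j')\\&\le w(i,j')+c'(i,k-1)+c'(k,j')=c(i,j',v).\qquad∎\end{aligned}$$

**Lemma 2.** *Suppose the table $c(\cdot,\cdot,v)$ is given, together with values $f(i)$, possibly infinite, on a range of $s$ consecutive indices. Then $\min_i(f(i)+c(i,j,v))$ and a minimizing $i$ can be found for all $j$ in the range in time $O(s)$.*

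**Proof.** Discard every $i$ for which $f(i)$ or $c(i,i,v)$ is infinite. For the others, the entry is finite exactly when $i\le j\le\rho(i)$, where $\rho$ is nondecreasing. For each $j$, rank the candidates in three classes:

1. the finite entries, by value, with ties going to the smaller $i$;
2. those with $\rho(i)<j$, larger $i$ first;
3. those with $i>j$, smaller $i$ first.

Suppose $i<i'$, $j<j'$, and $i'$ precedes $i$ at $j$. Then $i'\le j$. If $\rho(i)<j'$, then $i'$ precedes $i$ at $j'$ by the ranking. Otherwise all four entries are finite, and Lemma 1 gives the same conclusion. The array is therefore totally monotone, and the algorithm of [2] finds all its minima with $O(s)$ comparisons. ∎

For fixed $i$, eq. (1) has the shape required by Lemma 2. The table for $v$ therefore follows from that for $v-1$ in time $O(n\min(2^v,n))$. Reaching the table for $b$ takes time $O(n2^b)$, and also time $O(B(n,b))$, where

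$$B(n,b)=n^2\big(1+\max(0,b-\lg n)\big).$$

**Lemma 3.** *An optimal tree that fits $b$, if one exists, can be constructed in time $O(B(n,b))$ and space $O(n^2)$.*

**Proof.** Compute the tables, keeping only the last two. Call $(i,j)$ *large* if $j-i>n/2$. With each finite large entry we store a record. If the chosen root $k$ has a large subtree, copy the record of that subtree. Otherwise store $(i,j,v,k)$.

The record $(i,j,v,k)$ of $(0,n,b)$ describes a node at level $b-v$ of an optimal tree. Discard the tables and solve three problems recursively. Two are the subtrees of this node, with bound $v-1$. The third has bound $b$ and is obtained by merging gaps $i,\dots,j$ into one gap of weight $w(i,j)$ and reserve $v$.

Any three solutions combine into a tree that fits $b$, at the sum of their costs plus $w(i,j)$. Some optimal tree is such a combination, so combining optimal solutions gives an optimal tree.

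Each problem has at most $n/2$ keys, and together they have $n-1$. At recursion depth $s$ the problems thus have at most $n2^{-s}$ keys each and at most $n$ in all. They take time $O((s+1)2^{-s}B(n,b))$, and the sum over $s$ converges. ∎

**Theorem 1.** *For arbitrary nonnegative weights, an optimal tree of height at most $L$ can be constructed in $O(n2^{L/2})$ steps if $L\le2\lg n$, and in $O((L-2\lg n+1)n^2)$ steps otherwise. The algorithm stores $O(n\min(2^{L/2},n))$ numbers.*

**Proof.** Put $t=\min(\lfloor L/2\rfloor,\lfloor\lg n\rfloor)$ and $b=L-t$, and compute the table for $b$. For a vector $f$ and $0\le d\le t$, define

$$(\Phi_df)(j)=\min_{i\le j}\big(f(i)+d\,w(i,j)+c(i,j,L-d)\big).$$

The optimal cost is $(\Phi_0f)(n)$ for $f=(0,\infty,\dots,\infty)$. Since $w(i,j)$ is a function of $j$ minus a function of $i$, Lemma 2 evaluates $\Phi_tf$ in time $O(n)$. The required multiples of the weights can be tabulated beforehand with $O(nt)$ additions.

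For $d<t$, put $g(0)=\infty$ and $g(k)=(\Phi_{d+1}f)(k-1)+(d+1)p_k$. By eq. (1),

$$(\Phi_df)(j)=\min\big(f(j)+dq_j,\ (\Phi_{d+1}g)(j)\big).$$

An evaluation of $\Phi_d$ thus needs two evaluations of $\Phi_{d+1}$ and $O(n)$ further steps. Storing all choices, we recover the top $t$ levels of an optimal tree in time and space $O(n2^t)$.

The subtrees rooted at level $t$ are disjoint, and each has $n'\le u=\min(2^b,n)$ keys. Construct them by Lemma 3. Since $B(n',b)=O(n'u(1+b-\lg u))$, this takes total time $O(nu(1+b-\lg u))$ and space $O(nu)$. Substituting $t$ and $b$ gives the stated bounds. ∎

We turn to the lower bounds. Large gap weights will make many trees tie for the optimum, and a small perturbation will choose among them. A tied tree will describe an arithmetic progression, whose first term and difference encode two groups of Boolean variables. For large $L$, the depth at which this tree hangs in a larger one will encode a third group, which is read through the height bound.

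Associate the root with $[0,1]$, and the children of a node with the halves of its interval. The gaps then tile $[0,1]$, a gap of level $d$ having length $2^{-d}$. Conversely, a tiling by such lengths comes from a tree exactly when each tile starts at a multiple of its length. A key sits at the common endpoint of its two gaps. It has level $d$ exactly when this point is an odd multiple of $2^{-d-1}$.

A *base* is a sequence of positive integer gap weights. Its *ground trees* are the trees that minimize $\sum q_i\operatorname{level}(\text{gap }i)$, with no bound on the height. A *form* is an integer linear combination of the levels of keys and gaps, plus an integer constant. Its coefficients may be negative. A quantity is *linear* if it agrees with some form on all ground trees.

**Lemma 4.** *Given a base and a form $f$, one can compute nonnegative integer weights, polynomially bounded in $n$ and the given numbers, with the following property. If some ground tree has height at most $L$, then the optimal trees of height at most $L$ are exactly the ground trees of height at most $L$ on which $f$ is least.*

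**Proof.** Let $F\ge1$ bound the absolute values of the coefficients of $f$, and let $C$ be the least power of two above $n(2n+1)F$. Give each key its coefficient plus $F$. Give gap $i$ its coefficient plus $Cq_i-F$.

In every tree the sum of the gap levels exceeds the sum of the key levels by $2n$. The cost is therefore $C\sum q_i\operatorname{level}(\text{gap }i)+f$ plus a constant. The claim follows because $f$ varies by less than $C$. ∎

**Lemma 5.** *Let $g_1,\dots,g_s$ be pairwise nonadjacent gaps of a base $I$, each followed by a strictly heavier gap, and let $J_1,\dots,J_s$ be bases. There is a base whose ground trees are obtained exactly as follows: take a ground tree of $I$, and replace each $g_i$ by a node with left child $g_i$ and with a ground tree of $J_i$ as right subtree. Its weights are polynomially bounded in the old weights and the total number of gaps.*

**Proof.** Insert $J_i$ after $g_i$, and let $W_i$ be its total weight. Multiply the weights of $I$ by the least power of two $C>2n\sum W_i$, where $n$ is the new number of keys. Then subtract $W_i$ from the weight of $g_i$.

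The cost of a tree $T'$ is now $CA(T')+A'(T')$. Here $A$ counts only the gaps of $I$, with their old weights $q$, and $|A'|\le n\sum W_i$. Ground trees therefore minimize $A$ first and $A'$ second.

Delete the inserted gaps from $T'$ and suppress nodes with one child, obtaining $T$. Then $A(T')-A(T)$ is a sum over the maximal subtrees $U$ that contain only inserted gaps. Each $U$ contributes the old weight in its sibling.

Such a $U$ lies within one $J_i$, and its sibling contains $g_i$ or the heavier successor of $g_i$. Hence $A(T')\ge A(T)+\sum q(g_i)$. Equality holds exactly when each $J_i$ is a single subtree whose sibling has $g_i$ as its only old gap. That sibling is then $g_i$ itself, since nothing was inserted just before $g_i$. On these trees $A'$ is the sum of the costs of the subtrees on the $J_i$. ∎

We call this operation *grafting*. Levels within a grafted tree are differences of levels in the whole tree, so linear quantities of the parts remain linear.

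The next lemma provides a small base whose cost can be made to depend arbitrarily on its height. The *ladder of range $R$* has gaps

$$a_1,\dots,a_R,\ z',\ z,\ b_R,\dots,b_1,$$

where $z'$ and $z$ have weight $1$, and $a_s$ and $b_s$ have weight $2\cdot3^{R-s}$.

**Lemma 6.** *In every ground tree of the ladder, the height and the level of $z$ both equal $R+j+1$ for some $j\in\{0,\dots,R\}$, called the stretch. For every integer function $\varphi$ on $\{0,\dots,R\}$ there is a form whose minimum over the ground trees of stretch $j$ is $\varphi(j)$, for each $j$.*

**Proof.** First ignore the order of the gaps and argue as Huffman did [5]. In an optimal assignment of levels, a strictly heavier gap is never strictly deeper, and the deepest level has at least two gaps. So two gaps with the two smallest weights lie on that level. Merging them gives an optimal assignment for the reduced weights.

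The first merge joins $z'$ and $z$ into a node $u_R$. After that, $u_s,a_s,b_s$ have equal weights, and every other remaining weight is at least three times as large. Two of the three are merged, and the result is merged with the third to give $u_{s-1}$.

Let $D_s$ be the level of $u_s$, so that $D_0=0$. We have shown that $u_s,a_s,b_s$ have levels $D_{s-1}+1,D_{s-1}+2,D_{s-1}+2$ in some order, and that $z',z$ have level $D_R+1$. All these assignments have the same cost. In each, the levels are nondecreasing from both ends toward the middle, so the tiles are aligned in the given order. These assignments are therefore exactly the ground trees.

Put $e_s=D_s-D_{s-1}-1\in\{0,1\}$ and $j=\sum e_s$. The height is $D_R+1=R+j+1$. Every $D_s$, and hence every $e_s$, is linear, because

$$D_s=3D_{s-1}+5-\operatorname{level}(a_s)-\operatorname{level}(b_s).\tag{2}$$

Let $k$ be the last index with $e_k=1$, or $0$ if there is none. The gaps $a_1,\dots,a_k$ have levels at most $D_k$. For $s>k$ the level of $a_s$ is $D_k+s-k+1$, so $a_{k+1},\dots,a_R,z'$ have total length $2^{-D_k-1}$. The key between $z'$ and $z$ therefore has level $D_k=k+j$.

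It follows that $k-j$ is linear. It is nonnegative, and vanishes exactly when $e_1=\dots=e_j=1$. With $\Delta_s=\varphi(s)-\varphi(s-1)$, the required form is

$$\varphi(0)+\sum_s\Delta_se_s+(k-j)\sum_s|\Delta_s|.\qquad∎$$

The coefficients of this form are found in $O(R)$ operations, by eliminating $D_R,\dots,D_1$ with eq. (2). They have $O(R+\log(1+\max|\varphi|))$ bits.

We also need a way for a form to read the position of a tile. Let $\nu(u)$ be the exponent of $2$ in the positive integer $u$.

**Lemma 7.** *Let $\mu$ be a power of two, $H$ a positive integer, and $\varphi$ an integer function on $\{0,\dots,\mu-1\}$. There is an integer affine function $F$ of $\nu(u+1),\dots,\nu(u+3\mu)$ with the following property for all integers $u\ge0$ with $u+3\mu\le2^H$. If $u\bmod4\mu<\mu$, then $F=\varphi(u\bmod4\mu)$. Otherwise $F\ge1$.*

**Proof.** Write $\nu_j=\nu(u+j)$ and $y=u\bmod4\mu$. The sum of $\nu$ over $2\mu$ consecutive integers is at least $2\mu-1$, with equality exactly when none is divisible by $4\mu$. So

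$$G=\sum_{j=1}^{2\mu}(\nu_j+\nu_{j+\mu})-(4\mu-2)$$

is nonnegative, and vanishes exactly when $y<\mu$. In that case, for $1\le j\le\mu$, the difference $\nu_{j+\mu}-\nu_j$ is $1$ if $y+j=\mu$ and $0$ otherwise. Take

$$F=\sum_{j=1}^{\mu}\varphi(\mu-j)(\nu_{j+\mu}-\nu_j)+\Big(1+H\sum_{i=0}^{\mu-1}|\varphi(i)|\Big)G.\qquad∎$$

Now consider a circuit of depth $d\ge1$ with binary AND and OR gates, its negations pushed to the inputs. Let its variables be divided into groups $X,Y,Z$ with $|X|=|Y|=\xi\ge|Z|$. By unfolding and duplicating subformulas, write it as a complete binary formula of depth $2d$ whose levels alternate between OR and AND.

We use a formula $\Psi$ in one of two versions:

- In the *shallow version*, $\Psi$ is the OR of $2^{|Z|}$ copies of this formula. There is one copy for each assignment to $Z$, with constants in place of the literals of $Z$.
- In the *deep version*, $\Psi$ is an OR whose only child is one unchanged copy.

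Put $h=2^d$ and give the root of $\Psi$ the *range* $[0,h]$. Children of an OR inherit its range. The first and second children of an AND receive its lower and upper halves. Every leaf then has a range $[\rho,\rho+1]$.

For a set $S$ of leaves, the *count* at a place in the leaf sequence is the number of members of $S$ to its left. Call $S$ *consistent* if:

(i) just before a member with range $[\rho,\rho+1]$, the count is $\rho$;

(ii) between consecutive children of an OR, the count is not in the interior of the range of that OR;

(iii) the final count is $h$.

This encoding of a formula by monotone paths is in the spirit of the alignment gadgets of [1].

**Lemma 8.** *An assignment satisfies $\Psi$ if and only if there is a consistent set of true leaves. Every consistent set lies within one copy.*

**Proof.** Say that a node with range $[\rho,\rho']$ is *crossed* if the count is $\rho$ before its leaves and $\rho'$ after them. For consistent $S$ the root is crossed.

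By (ii), a crossed OR has a crossed child. Applied to the root, this proves the second assertion. At a crossed AND, by (i), the first child cannot raise the count beyond the midpoint, and the second cannot raise a count below the midpoint. So both children are crossed. A crossed leaf belongs to $S$. If all members of $S$ are true, it follows by induction that all crossed nodes are true.

Conversely, start at the true root and choose one true child of each chosen OR and both children of each chosen AND. Let $S$ be the set of chosen leaves. Every chosen node is crossed, which gives (i), (iii), and (ii) at chosen gates. Any other gate lies within an unchosen child of a chosen OR. Throughout that child the count is an endpoint of the range of the chosen OR, and this range contains the range of the gate. So (ii) holds there too. ∎

We next build a base that checks consistent sets. Put $\ell=\lceil\sqrt\xi\,\rceil$, and split $X$ and $Y$ into blocks $X_a,Y_a$ of at most $\ell$ variables, for $1\le a\le\lceil\xi/\ell\rceil$. Choose distinct primes $\pi_a$ between $2^\ell$ and $2^{\ell+1}$; for large $\xi$ there are enough. Their product $P$ satisfies $2^\xi\le P\le2^{\xi+O(\sqrt\xi)}$.

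Let $K_0=4^d(2^{\ell+1}+2)$, let $m$ be the least power of two that is at least $(K_0+1)P$, and put

$$D=32h,\qquad M=4mD,\qquad\Lambda=4M,\qquad E_0=M-D+4h.$$

Rescale $[0,1]$ to $[0,2^H]$, with $H$ fixed below. A key at integer position $u$ then has level $H-1-\nu(u)$. For a power of two $s$, we use the following parts.

- A *rigid gap* of size $s$ has weight $3s$ and is meant to have length $s$.
- A *flexible gap* of size $s$ has weight $2s$ and is meant to have length $s/2$ or $s$.
- A *cell* of size $s$ consists of a rigid, two flexible and a rigid gap, all of size $s$. Its *state* $x$ is $0$ if both flexible gaps are short and $1$ if both are long. Its length is $(3+x)s$.
- A *spring* of size $s$ consists of $M$ cells of size $s$, numbered from $0$.
- A *sensor* consists of a cell, $2M-7$ rigid gaps and a cell, all of size $1$. It is meant to have length $2M$.

Each leaf of $\Psi$ receives a *station*. This consists of some *idle* springs, a *working* spring, a sensor, another working spring, and $M$ rigid gaps of size $1$. All its springs have size $2$. The stations, in leaf order, form the *middle*.

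Let $t$ be the number of springs of the middle that precede a given sensor. If the leaf is a literal of $X_a$, we use fewer than $\pi_a$ idle springs to make $t\equiv0\pmod{\pi_a}$. For a literal of $Y_a$ we make $t\equiv1\pmod{\pi_a}$ in the same way. Other stations have no idle springs. A copy thus has at most $K_0$ springs, and the middle has $K\le2^{|Z|}K_0\le m$ springs.

The *checker* is the base made of the following parts, from left to right.

1. One *free* spring of each size $D,2D,\dots,M/2$, and one idle spring for each term in the binary expansion of $2M+2D-2K$. These are arranged by nonincreasing size.
2. The middle, followed by fewer than $\Lambda/2$ rigid gaps of size $2$ as padding.
3. One free spring of each size $D,2D,\dots,M/2$, by increasing size.
4. The *gauge*, consisting of $7M$ rigid gaps of size $\Lambda$.
5. $M-1$ cells of size $\Lambda$, followed by further rigid gaps of size $\Lambda$.
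6. $2^e$ rigid gaps of size $2^{H-1-e}$, where $0\le e\le H-1$ will be chosen later.

All springs have even size, and their sizes sum to $\Lambda$. Let $B_0$ be the intended length of parts 1–3 when all spring cells have state $0$. Choose the padding so that $\Lambda$ divides $B_0+E_0$. Let $2^{H-1}$ be the least power of two that is at least $B_0+E_0+(11M-4)\Lambda$. The rigid gaps of part 5 make up the difference.

Then $2^H=\Theta(M^2)$, and the checker has $O(M(K+\lg M)+2^e)$ gaps. Write $E$ for the sum of the sizes of the spring cells in state $1$.

**Lemma 9.** *The ground trees of the checker correspond exactly to the choices of cell states that satisfy the following conditions: the two states in each sensor sum to $1$; $E=E_0+\tau\Lambda$ for an integer $0\le\tau<M$; and exactly $M-1-\tau$ cells of part 5 have state $1$. Such choices exist, and the trees have height at most $H+1$. Every cell state, and every integer function of $\tau$, is linear.*

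**Proof.** Such a choice gives total length $2^H$. Part 1 is aligned because its sizes do not increase. Part 2 is aligned because sensors and runs of $M$ gaps have even length. Part 3 ends at a multiple of $\Lambda$, and is aligned because its sizes decrease when read backward. The remaining parts are clearly aligned. So the choice gives a tree.

To obtain one such choice with $\tau=0$, take one cell in state $1$ in each spring of part 3 and in $2h$ of the working springs, and no other spring cell in state $1$.

The lengths in any tree sum to $2^H$. Ground trees therefore minimize the sum over all gaps of $q\cdot\text{level}+4\cdot\text{length}$. For a gap of size $s$ and length $s2^{-i}$, this term is a constant plus $s(3i+4\cdot2^{-i})$ if the gap is rigid. It is a constant plus $s(2i+4\cdot2^{-i})$ if the gap is flexible. Over the integers, the first is least only at $i=0$, and the second only at $i=0,1$. The tree just constructed minimizes every term. Hence the ground trees are exactly those in which all gaps have intended lengths.

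In such a tree the rigid gaps of a cell start at multiples of its size, which forces its flexible gaps to have equal length. Their level is $H-\lg s+1-x$, so the state $x$ is linear. A sensor with states $x,x'$ has length $2M-1+x+x'$ and lies between rigid gaps of size $2$. Thus $x+x'=1$.

The gauge starts at $B_0+E$, which must be a multiple of $\Lambda$. Since $0\le E\le M\Lambda$ and $0<E_0<\Lambda$, we get $E=E_0+\tau\Lambda$ with $0\le\tau<M$. The total length then determines how many cells of part 5 have state $1$.

The gauge starts at $\Lambda(a+\tau)$ for a fixed integer $a$. After a fixed number, less than $4M$, of its gaps, we reach a position $\Lambda u$ with $u\equiv\tau\pmod{4M}$. The levels of the next $3M$ keys make $\nu(u+1),\dots,\nu(u+3M)$ linear. Lemma 7 with $\mu=M$ now expresses any integer function of $\tau$. ∎

A ground tree *selects* a leaf of $\Psi$ if the first cell of its sensor has state $\sigma=1$.

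**Lemma 10.** *There is a form $\Pi$, nonnegative on the ground trees of the checker and with coefficients bounded by $M^{O(1)}$, such that the following are equivalent for every set $S$ of leaves.*

*(A) Some ground tree with $\Pi=0$ selects exactly $S$.*

*(B) $S$ is consistent, and some assignment to $X\cup Y$ makes true every member of $S$ that is not a literal of $Z$.*

**Proof.** Let spring $j$ have size $s_j$ and cell states $x_{jk}$. Consider

$$\sum_js_j\Big[\sum_k(k-\tau)x_{jk}+\frac{\tau(\tau+1)}2\Big]=\sum_{j,k}s_jkx_{jk}-\tau(E_0+\tau\Lambda)+\Lambda\frac{\tau(\tau+1)}2.\tag{3}$$

The right side is linear by Lemma 9. Each bracket on the left is nonnegative. It vanishes exactly when the cells $k<\tau$ have state $1$ and the cells $k>\tau$ have state $0$.

Let $\Pi_1$ be the quantity (3), plus $1$ unless $\tau=D\delta/2$ for an integer $0\le\delta<P$. This is again linear. When $\Pi_1=0$, spring $j$ has $\tau+\beta_j$ cells in state $1$, where its *bit* $\beta_j$ is $0$ or $1$. The bit is given by the form $\sum_kx_{jk}-\tau$.

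We require all idle bits to be zero. The middle then starts at $Dy$ for an integer $y$. In each station, let $u$ be the position $M-3$ gaps after the first cell of the sensor. Let $u'$ be the position where the last $M$ gaps of the station start. Adding up lengths gives

$$u\equiv D(y+t\delta)+2r+\sigma\pmod M,\qquad u'\equiv2r'\pmod D,\tag{4}$$

where $r$ and $r'$ are the sums of the bits in the middle before $u$ and $u'$.

At a leaf with range $[\rho,\rho+1]$ we impose three tests.

(T1) $u\bmod D\in\{0,4,\dots,4h\}\cup\{4\rho+3\}$.

(T2) $u'\bmod D=4j$ for some $j\in\{0,\dots,h\}$ that (ii) and (iii) permit as the count just after this leaf.

(T3) If the leaf is the constant false, then $\sigma=0$. If it is a literal of $X_a$ or $Y_a$ and $\sigma=1$, then $V=\lfloor(u\bmod M)/D\rfloor$ is less than $m$, and the literal is true when its block is read from the low bits of $V\bmod\pi_a$.

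Each test has a form that is zero when the test is passed and positive otherwise. For (T1) and (T2), apply Lemma 7 with $\mu=D/4$ to the keys that follow $u$ or $u'$ at unit distances. For a false constant, use $\sigma$.

For the other case of (T3), write $u=2\bar u+\sigma$. When $\sigma=1$, the test asks that $\bar u\bmod(M/2)$ lie in a prescribed subset of $[0,M/8)$. Take $F$ from Lemma 7 with $\mu=M/8$, where $\varphi$ is $0$ on that subset and $1$ elsewhere. There are keys at $u+2j-1$ for $1\le j\le3M/8$, and

$$\nu(u+2j-1)=\sigma+\sigma\,\nu(\bar u+j).$$

Since $\sigma$ is linear, so is $\sigma F(\bar u)$. This is the required form.

Let $\Pi_2$ be the sum of the test forms and the forms for the idle bits. Put $\Pi=C\Pi_1+\Pi_2$, where $C=M^{O(1)}$ exceeds $|\Pi_2|$ on all ground trees. Then $\Pi\ge0$, with equality exactly when $\Pi_1=0$, all idle bits vanish, and all tests are passed.

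Suppose a station is entered with bit sum $2j$, where $j\le h$, and that its working bits are $\beta,\beta'$. By (4),

$$u\bmod D=4j+2\beta+\sigma,\qquad u'\bmod D=4j+2\beta+2\beta'.$$

So (T1) holds exactly when $\beta=\sigma=0$, or $\beta=\sigma=1$ and $j=\rho$. Test (T2) holds exactly when $\beta'=\beta$ and $j+\beta$ is permitted. By induction along the middle, all tests (T1) and (T2) are passed exactly when both working bits equal $\sigma$ in every station and the selected set is consistent.

Assume (A). Then $S$ is consistent and contains no false constant. If it contains no literal of $X\cup Y$, then (B) follows. Otherwise choose $y^*\equiv y\pmod{4m}$ so that $y^*+t\delta=V\in[0,m)$ at one selected literal of $X\cup Y$.

By Lemma 8, every other such literal lies in the same copy. Since $K_0\delta<m$, it has $-m<y^*+t\delta<2m$. By (4) and (T3), the residue of this number modulo $4m$ is its value $V<m$, so again $y^*+t\delta=V$.

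Now read $X_a$ from $y^*\bmod\pi_a$ and $Y_a$ from $(y^*+\delta)\bmod\pi_a$. By the choice of $t$ modulo $\pi_a$, this assignment makes every selected literal of $X\cup Y$ true. This proves (B).

Assume (B), and let $t_0$ springs of the middle precede the copy that contains $S$. Regard the assigned blocks as binary numbers. The Chinese remainder theorem gives $\delta\in[0,P)$ and an integer $y^*$ with

$$y^*\equiv X_a,\quad y^*+\delta\equiv Y_a\pmod{\pi_a}\ \text{ for all }a,\qquad0\le y^*+t_0\delta<P.$$

Throughout that copy we have $0\le y^*+t\delta<m$. Take $\tau=D\delta/2$, make every bracket in (3) vanish, and set the idle bits to zero. Set $\sigma$ and both working bits to $1$ at the members of $S$, and to $0$ elsewhere.

The free bits of part 1 can add any number from $0$ to $4m-1$ to $y$. Choose them so that $y\equiv y^*\pmod{4m}$, and give the springs of part 3 the complementary bits. The free bits contribute $M-D$ to $E$ and the working bits contribute $4h$, so $E=\tau\Lambda+E_0$. By Lemma 9 these choices extend to a ground tree. It passes all the tests, which proves (A). ∎

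In the next theorem the machine is either a word RAM, or a word RAM that can also add, subtract and compare integers of any length in one step. The hypothesis and the conclusion refer to the same machine.

**Theorem 2.** *Let $\varepsilon>0$. Suppose that optimal trees of height at most $L$ can be constructed within one of the following bounds:*

*(a) time $O(n^{1+\alpha/2-\varepsilon})$ whenever $L\le\alpha\lg n+2$ and the weights are integers of $O(\log n)$ bits, for some rational $\alpha\in[1,2]$;*

*(b) time $O(n^{2+\gamma-\varepsilon})$ whenever $L\le n^\gamma$ and the weights are integers of $O(L)$ bits, for some rational $\gamma\in(0,1]$.*

*Then for some $\eta>0$, satisfiability of fan-in-two circuits with $N$ inputs and depth at most $\eta N$ can be decided in time $O(2^{(1-\eta)N})$.*

**Proof.** We may assume that $\varepsilon<1$, that $N$ is large, and that the depth $d$ is at most $N$. Put $\theta=2/\alpha-1$ in case (a) and $\theta=\gamma$ in case (b), so that $0\le\theta\le1$. Take $\xi=\lceil N/(2+\theta)\rceil$ and $|Z|=\lceil\theta\xi\rceil$, adding dummy variables if necessary.

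Write $\approx$ for equality up to a factor $2^{O(d+\sqrt N)}$. Then $K_0\approx1$, $M\approx2^\xi$ and $2^H\approx2^{2\xi}$.

*Case (a).* Build the checker for the shallow version, with $e=\lceil(H-1)/\alpha\rceil$, and put $L=H+1$. Then $n\approx2^{(1+\theta)\xi}$. Since $n\ge2^e$, we have $L\le\alpha\lg n+2$.

All ground trees obey the height bound. Apply Lemma 4 with $f=\Pi$; the resulting weights have $O(\log n)$ bits. By Lemmas 8 and 10, an optimal tree has $f=0$ exactly when the circuit is satisfiable. Finally, $n^{1+\alpha/2}\approx2^{(2+\theta)\xi}\approx2^N$.

*Case (b).* Use the deep version, and put

$$R=2^{|Z|},\qquad L=3R+H+6,\qquad e=\lceil(\lg L)/\gamma\rceil.$$

Note that $H$ does not depend on $e$, and that $e=\xi+O(1)\le H-1$.

For each leaf $\lambda$ that is a literal of $Z$, graft a ladder of range $R+1$ at the last flexible gap of its sensor. That gap has weight $2$ and its successor has weight $3$, so Lemma 5 applies. Its level within the checker is $H+\sigma_\lambda$. Then graft the whole result at the gap $z$ of an outer ladder of range $R$. We obtain $n\approx2^\xi$, and $L\le n^\gamma$ because $n\ge2^e$.

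Consider a ground tree in which the outer ladder has stretch $j$ and the ladder of $\lambda$ has stretch $i_\lambda$. The root of the checker is at level $R+j+2$. The deepest gaps in the ladder of $\lambda$ are therefore at level

$$(R+j+2)+(H+\sigma_\lambda+1)+(R+i_\lambda+2).$$

All gaps outside these inner ladders have level at most $2R+H+4$. The height is thus at most $L$ exactly when

$$i_\lambda\le R+1-j-\sigma_\lambda\quad\text{for every }\lambda.\tag{5}$$

The right side always lies between $0$ and $R+1$.

Let $j$ stand for the assignment to $Z$ given by the binary digits of $j\bmod R$. Let $\chi_\lambda(j)$ be $1$ if this assignment makes $\lambda$ false, and $0$ otherwise. Apply Lemma 6 to the ladder of $\lambda$ and to the outer ladder, with the respective functions

$$\varphi_\lambda(i)=\sum_{k=0}^{R-i}\chi_\lambda(k),\qquad\varphi(j)=-\sum_\lambda\sum_{k=0}^{j-1}\chi_\lambda(k).$$

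Let $f$ be the sum of these forms and $\Pi$. Since $\varphi_\lambda$ is nonincreasing, its least value subject to (5) is

$$\varphi_\lambda(R+1-j-\sigma_\lambda)=\sum_{k=0}^{j-1}\chi_\lambda(k)+\sigma_\lambda\chi_\lambda(j).$$

For a fixed $j$ and a fixed ground tree of the checker, the least value of $f$ under the height bound is therefore

$$\Pi+\sum_\lambda\sigma_\lambda\chi_\lambda(j).$$

This is nonnegative. It vanishes exactly when $\Pi=0$ and $j$ makes every selected literal of $Z$ true. Apply Lemma 4 to $f$. By Lemmas 8 and 10, an optimal tree of height at most $L$ has $f=0$ exactly when the circuit is satisfiable.

We used two rounds of grafting and one application of Lemma 4, so the weights have $O(R+N)=O(L)$ bits. Finally, $n^{2+\gamma}\approx2^{(2+\theta)\xi}\approx2^N$.

In both cases, each test and each idle bit contributes $O(M)$ explicit terms to $\Pi$, and the large multipliers in Lemmas 4 and 5 are powers of two. Writing down the weights bit by bit and evaluating $f$ on the returned tree therefore take time

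$$nLN^{O(1)}\le2^{(1+\theta)\xi+O(d+\sqrt N)}\le2^{2N/3+O(d+\sqrt N)}.$$

Since $n\ge2^\xi\ge2^{N/3}$, the supposed algorithm takes time at most $2^{(1-\varepsilon/3)N+O(d+\sqrt N)}$. If $\eta$ is small enough and $d\le\eta N$, both bounds are $O(2^{(1-\eta)N})$. ∎

Under the circuit assumption, Theorems 1 and 2 determine the exponent of the running time. It is $3/2$ for heights within two of $\lg n$, and rises linearly to $2$ at height $2\lg n$. With unit-cost additions, subtractions and comparisons, it is $2+\gamma$ for heights up to $n^\gamma$. On that machine the general height-restricted problem is thus conditionally cubic, although Knuth's algorithm solves the unrestricted problem in quadratic time. On a word RAM, a factor of about $L$ remains between our bounds for weights of $O(L)$ bits. By Spira's balancing theorem [12], a violation of either lower bound would also decide satisfiability of all Boolean formulas of size $2^{o(N)}$ in time $O(2^{(1-\eta)N})$.
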